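# The Label Complexity of Active Neyman–Pearson Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many screening tasks call for a classifier that misses as few positives as possible while keeping false alarms within a budget. The passive theory of this Neyman–Pearson problem is classical, but its minimax label complexity under adaptive sampling has remained open. We determine it up to logarithmic factors. Let $\alpha$ be the budget and let $\beta$ bound the best achievable miss probability. For every class of VC dimension $d\ge3$ and all small tolerances $\epsilon$, the answer is $\widetilde\Theta(\alpha(1+d\beta)/\epsilon^2)$. For larger tolerances we give matching worst-case bounds in terms of $d$ and the star number, and we locate an exact threshold beyond which exponential label savings become possible. The same method gives the leading label complexity of learning under equalized odds.

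## 1 Introduction

Consider a laboratory that wants to learn a rule for flagging active compounds in a large library. Features are cheap to compute, but each label requires an assay. Every flagged compound goes on to costly follow-up work, so only a fixed number of false alarms can be afforded. Subject to that budget, the rule should miss as few active compounds as possible. This is Neyman–Pearson classification [9, 21]. Since labels are the scarce resource, it is natural to choose them adaptively.

Standard active learners are unsuited to this task for two reasons. First, they add the two kinds of error together, although one may be far rarer than the other. Second, they save labels by ignoring items on which all plausible classifiers agree. Such items cannot affect which classifier is best, but the false alarms among them still count against the budget. It is therefore unclear how much of the benefit of active learning survives the constraint.

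**Contributions.** We give what are, to our knowledge, the first minimax bounds for active Neyman–Pearson classification.

1. We estimate both errors of all good classifiers simultaneously, up to a common unknown shift. The leading cost depends on the *product* of the two error levels and involves no disagreement coefficient (Theorem 1).
2. We derive a Neyman–Pearson learner and prove matching lower bounds, which hold even for improper randomized classifiers (Theorems 2 and 3). If the two relative tolerances sum to more than one, the shift need not be estimated. If they sum to less than one, $\Omega(1/\alpha)$ labels are necessary even for two hypotheses.
3. We obtain the leading label complexity of classification under equalized odds (Theorem 4).

### 1.1 Pool Based Neyman–Pearson Classification

Let $P$ be an unknown distribution on $\mathcal X\times\{0,1\}$. The learner draws a pool of i.i.d. examples, sees their features, and requests labels one at a time. We identify a classifier with the set it labels $1$. For a randomized classifier $f:\mathcal X\to[0,1]$, the probabilities of a false alarm and of a miss are
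$$R_0(f)=\mathbb E[f(X)(1-Y)],\qquad R_1(f)=\mathbb E[(1-f(X))Y].$$
For a class $\mathcal H$ satisfying the usual measurability conditions, let $\mathrm{OPT}=\inf\{R_1(h):h\in\mathcal H,\ R_0(h)\le\alpha\}$.

> **Problem 1 (Neyman–Pearson classification).** Given $\mathcal H$, numbers $\alpha,\beta,\epsilon_0,\epsilon_1,\delta\in(0,1]$, and the promise $\mathrm{OPT}\le\beta$, return $f$ such that with probability at least $1-\delta$,
> $$R_0(f)\le\alpha+\epsilon_0\quad\text{and}\quad R_1(f)\le\mathrm{OPT}+\epsilon_1 .$$

The *label complexity* is the least $T$ such that some learner that never requests more than $T$ labels succeeds for every $P$ satisfying the promise. No noise condition is assumed. A learner is *proper* if it outputs a member of $\mathcal H$. We measure errors as fractions of the whole population, and discuss class-conditional rates in Section 4.

Let $d\ge1$ be the VC dimension of $\mathcal H$. A set $S$ is a *star set* if there is $h_0\in\mathcal H$ such that, for each $x\in S$, some member of $\mathcal H$ differs from $h_0$ on $S$ exactly at $x$. The *star number* $s\in[d,\infty]$ is the supremum of the sizes of star sets [13]. Our bounds use the quantities
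$$\epsilon=\min\{\epsilon_0,\epsilon_1\},\qquad \kappa=\frac{\epsilon_0}{\alpha}+\frac{\epsilon_1}{\beta},\qquad \Psi=\frac{d\alpha\beta}{\epsilon^2}+\frac{\min\{s(\alpha+\beta+\epsilon),\,d\}}{\epsilon}.$$
The notation $\widetilde O$ hides factors polylogarithmic in $1/\delta$ and the pool size. Our pools have size $O((d+\log(1/\delta))/\epsilon^2)$, with an extra factor $(1-1/\kappa)^{-2}$ in Theorem 2(b).

## 2 Related Work

**Neyman–Pearson Classification.** Constrained empirical risk minimization solves Problem 1 from $\widetilde O(d/\epsilon^2)$ random labels [9, 21]. Later work treats convex surrogates [19] and characterizes distribution-free passive rates [18]. Unlabeled data can stand in for one of the two classes [5], which underlies our identity (1). Combined with relative deviation bounds, this gives a passive bound of $\widetilde O(d(\alpha+\epsilon)/\epsilon^2)$. For small $\epsilon$ we reduce it by a factor of order $\min\{d,1/\beta\}$.

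**Active Classification.** For 0/1 loss with optimal error $\nu$, disagreement-based methods [3, 10] achieve a leading term $\theta d\nu^2/\epsilon^2$, where $\theta$ is the disagreement coefficient. The lower bound is $\Omega(d\nu^2/\epsilon^2)$ [4, 17]. Hanneke [12] closed this gap with an improper learner using $O((d+\log(1/\delta))\nu^2/\epsilon^2)+\widetilde O(d\min\{s,1/\epsilon\})$ labels. These guarantees do not control the two errors separately.

**Constraints and Multiple Objectives.** The closest work is that of Jain and Jamieson [16], who give gap-dependent bounds for maximizing true positives under a false discovery constraint. As they do, we separate feasibility from comparison and sample in symmetric differences for the latter. Camilleri et al. study safety constraints in linear bandits [7] and give a practical method for fair active learning [8].

For minimizing the worst error over $k$ distributions, Rittler and Chaudhuri [20] estimate the error on the agreement region separately. Zhang and Zhou [24] obtain $\widetilde O(\theta(d+k)(1+\nu^2/\epsilon^2)+k\nu/\epsilon^2)$ labels and show that the last term is necessary for proper learners. In that setting each distribution can be sampled directly, whereas here an item's class is hidden until it is labeled.

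**Techniques.** Estimating losses relative to a reference appears in [1, 23], and our localization step follows [1]. Isolating a small region of high variance is the main idea of [12]. Lemmas 1 and 2 are versions of the entropy bound and decomposition of Brakensiek and Guruswami [6] for code sparsification. We include direct proofs. Lemma 4 uses exponential weights [2] to enforce variance constraints of the kind used in [11, 15].

## 3 Estimating Both Errors up to a Shift

We begin with a fixed pool $[n]$, $n\ge2$, with fixed hidden labels. Let $N$ be the set of negative items, and let $\Pi\subseteq2^{[n]}$ be the restriction of $\mathcal H$ to the pool. The error counts $FP(\pi)=|\pi\cap N|$ and $FN(\pi)=|[n]\setminus(\pi\cup N)|$ satisfy
$$FN(\pi)=FP(\pi)-|\pi|+(n-|N|).\tag{1}$$
Differences in $FP$ therefore determine differences in $FN$. Define
$$\Pi_{a,b}=\{\pi\in\Pi:FP(\pi)\le a,\ FN(\pi)\le b\},\qquad \Lambda(w)=\min\{sw,dn\}.$$
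The *ball* of radius $w$ about $g$ is $\{\pi\in\Pi:|\pi\Delta g|\le w\}$.

Algorithm 1 uses two subroutines. COARSE (Lemma 3) returns estimates $\widehat N(\pi\setminus\pi')$ of $|(\pi\setminus\pi')\cap N|$ with small relative error plus additive error of order $\tau$. FINE (Lemma 4) accurately counts the items of a rare hidden set inside each of many small sets.

> **Algorithm 1: Relative error estimation**
>
> **Input:** $\Pi$, error levels $a\le b$, accuracy $\xi$.
>
> 1. **Localize.** Take any $g\in\Pi$ and set $\rho=n$. While $\rho>8b$, run COARSE with $\tau=\rho$ on the ball of radius $2\rho$ about $g$, replace $g$ by the member of the ball with the least estimated change in $FP+FN$, and halve $\rho$.
> 2. **Prune.** Run COARSE with $\tau=a$ on the ball $W$ of radius $10b$ about $g$. Let $V=\{\pi\in W:\widehat N(\pi\setminus\pi')\le2a\text{ for all }\pi'\in W\}$. Abort if $V$ is empty. Otherwise replace $g$ by any member of $V$.
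> 3. **Split.** Set $U_1=g$ and $U_2=\emptyset$. While some $\pi\in V$ has more than $8a$ items outside $U_1\cup U_2$, add those items to $U_2$. Let $U_3$ be the rest of the pool. Abort if $|U_2|>36b$.
> 4. **Estimate.** For all $\pi\in V$, estimate $c_i(\pi)=|(\pi\Delta g)\cap U_i\cap N|$ within $\xi/3$. Use FINE on $U_1$ and $U_3$, and uniform sampling on $U_2$.
>
> **Output:** $V$, $g$, $E_0=\hat c_2+\hat c_3-\hat c_1$, and $E_1(\pi)=E_0(\pi)-|\pi|+|g|$.

If $a>b$, we first flip the labels and complement the sets.

**Theorem 1.** *Let $a,b\ge\xi\ge1$. Algorithm 1 always requests at most*
$$\widetilde O\Big(\frac{dab}{\xi^2}+\frac{\Lambda(a+b)}{\xi}\Big)$$
*labels. If $\Pi_{a,b}\ne\emptyset$, then with probability at least $1-\delta$ we have $\Pi_{a,b}\subseteq V\subseteq\Pi_{18a,18b}$, $g\in V$, and for all $\pi\in V$,*
$$|E_0(\pi)-(FP(\pi)-FP(g))|\le\xi,\qquad |E_1(\pi)-(FN(\pi)-FN(g))|\le\xi .$$

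The product $ab$ arises differently in each region. In $U_1$, a candidate removes $O(b)$ items from a region with $O(a)$ negatives. In $U_3$, it adds $O(a)$ items from a region with $O(b)$ positives. The region $U_2$ has only $O(b)$ items, and each candidate contains $O(a)$ of its negatives. FINE exploits the first two situations by learning where the rare labels lie before allocating its samples.

## 4 Active Neyman–Pearson Classification

Theorem 1 leaves one number undetermined that matters for feasibility, namely $FP(g)$. Algorithm 2 either measures this number or hedges against it by mixing two classifiers.

> **Algorithm 2: Active Neyman–Pearson classification**
>
> Set $\zeta=\epsilon/6$ to measure, or $\zeta=(1-1/\kappa)\epsilon/9$ to hedge. Draw a pool of size $n=\lceil C(d+\log(1/\delta))/\zeta^2\rceil$ for a large constant $C$. Run Algorithm 1 with $a=n(\alpha+\zeta)$, $b=n(\beta+2\zeta)$ and $\xi=n\zeta$.
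>
> **Measure.** By uniform sampling, compute an estimate $L$ of $FP(g)$ within $\xi_0=n\epsilon_0/6$. Return a minimizer of $E_1$ over $\{\pi\in V:L+E_0(\pi)\le a+\xi+\xi_0\}$.
>
> **Hedge** (for $\kappa>1$). Let $\pi_1$ minimize $E_1$ over $\{\pi\in V:E_0(\pi)\le\min_VE_0+a+2\xi\}$. Let $\pi_2$ minimize $E_0$ over $\{\pi\in V:E_1(\pi)\le\min_VE_1+b+2\xi\}$. Return $u\pi_1+(1-u)\pi_2$ with $u=\epsilon_0/(\kappa\alpha)$.

In the output, a set in $\Pi$ stands for any member of $\mathcal H$ that induces it.

**Theorem 2.** *The following hold for every class $\mathcal H$.*

*(a) Measuring gives a proper learner for Problem 1 that uses $\widetilde O\big(\Psi+(\alpha+\epsilon_0)/\epsilon_0^2\big)$ labels.*

*(b) If $\kappa>1$, hedging solves Problem 1 with $\widetilde O\big((1-1/\kappa)^{-2}\Psi\big)$ labels.*

*(c) Suppose $\epsilon_0=\epsilon_1$ and some $h\in\mathcal H$ has $R_0(h)\le\alpha$. There is a proper learner, not given $\beta$, that with probability at least $1-\delta$ succeeds within the label bound of (a) evaluated at $\beta=\mathrm{OPT}$.*

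Call the tolerances *matched* if $\epsilon_0=\epsilon_1$, or if $\epsilon_0/\alpha=\epsilon_1/\beta\le1/40$. The following lower bounds hold even if the learner knows the distribution of $X$ and can request fresh labels at any point.

**Theorem 3.** *Let $\alpha,\beta\le1/40$, $\epsilon\le1/400$ and $\delta\le1/10$.*

*(a) If the tolerances are matched and $\epsilon\le\min\{\alpha,\beta\}/40$, every class with $d\ge3$ has label complexity $\Omega(d\alpha\beta/\epsilon^2)$.*

*(b) If the tolerances are matched and $1\le d\le s$, some class with VC dimension at most $d$ and star number at most $s$ has label complexity $\Omega(\Psi)$.*

*(c) Suppose two distinct members of $\mathcal H$ contain a common point. If $\kappa<1$, the label complexity is $\Omega(1/\alpha)$. If also $\alpha\epsilon_1\le\epsilon_0$, as holds for matched tolerances, it is $\Omega((1-\kappa)^2\alpha/\epsilon_0^2)$.*

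**The Minimax Rate.** Fix $\gamma>0$ and take matched tolerances in the range of Theorem 3. By the two theorems, the worst-case label complexity over classes with parameters at most $(d,s)$ is
$$\widetilde\Theta\Big(\underbrace{\Psi}_{\text{comparison}}+\underbrace{\alpha/\epsilon_0^2}_{\text{feasibility}}\Big)\quad\text{if }\kappa\le1-\gamma,\qquad\qquad\widetilde\Theta(\Psi)\quad\text{if }\kappa\ge1+\gamma .$$
If $\epsilon_0=\epsilon_1=\epsilon\le\alpha\beta$, then $\kappa\le1/20$ and $\Psi\le2d\alpha\beta/\epsilon^2$. In this range *every* class with $d\ge3$ has label complexity
$$\widetilde\Theta\Big(\frac{\alpha(1+d\beta)}{\epsilon^2}\Big).$$

**Comparison with Unconstrained Learning.** For $\alpha=\beta=\nu/2$, the first term of $\Psi$ has the order of the leading term in [12]. The constraint has two costs. It adds the feasibility term, which does not depend on the class. It also multiplies the star number by $(\alpha+\beta+\epsilon)/\epsilon$, a factor absent from the lower-order term in [12].

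**One Dimensional Thresholds.** Here $d=1$ and $s=2$. Take $\beta=\alpha$ and $\epsilon_0=\epsilon_1=c\alpha$ for a constant $c$, and let $\alpha\to0$. For every $c>1/2$, $\mathrm{polylog}(1/\alpha)$ labels suffice. For every $c<1/2$, $\Omega(1/\alpha)$ labels are necessary.

**Class-Conditional Rates.** A conditional level $\alpha'$ corresponds to $\alpha=\alpha'p_0$, where $p_0=P(Y=0)\ge\alpha$. For $\epsilon_0\le\alpha$, estimating $p_0$ to relative error $O(\epsilon_0/\alpha)$ costs $\widetilde O(\alpha^2/(p_0\epsilon_0^2))\le\widetilde O(\alpha/\epsilon_0^2)$ labels. Running Algorithm 2 with the resulting upper estimate of $\alpha$ extends Theorem 2(a) to this formulation.

**Implementation and Limitations.** The algorithms enumerate $\Pi$, and we make no claim of computational efficiency. We have not optimized logarithmic factors or determined the rate as $\kappa\to1$. The bounds are shown to match only for matched tolerances, and the second term of $\Psi$ is shown to be necessary only in the worst case over classes.

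### 4.1 Connections to Fair Classification

Suppose $X$ reveals a group $G\in\{1,2\}$, and each event $\{G=i,Y=y\}$ has probability at least $1/10$. The *equalized odds gap* [14] of $f$ is
$$\max_y\big|\mathbb E[f(X)\mid G=1,Y=y]-\mathbb E[f(X)\mid G=2,Y=y]\big|.$$

> **Problem 2 (Equalized odds).** Let $\nu^*\le\nu$ be the infimum of the 0/1 error over members of $\mathcal H$ with gap at most $\eta$. Given $\nu$ and $\eta$, return with probability at least $1-\delta$ a classifier with gap at most $\eta+\epsilon$ and error at most $\nu^*+\epsilon$.

**Theorem 4.** *Let $10\epsilon\le\nu\le1/40$. A proper learner solves Problem 2 with*
$$\widetilde O\Big(\frac{d\nu^2+\nu}{\epsilon^2}+\frac{\min\{s\nu,d\}}{\epsilon}\Big)$$
*labels. For $\eta=0$ and $\delta\le1/10$, every learner needs $\Omega((d\nu^2+\nu)/\epsilon^2)$ labels on some class with VC dimension and star number at most $d$. These bounds match up to logarithmic factors when $\epsilon\le\nu^2$.*

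## A Proofs for Section 3

We use two standard facts. By Sauer's lemma, a family of subsets of $[n]$ with VC dimension at most $k$ has at most $(n+1)^k$ members. By Bernstein's inequality, with probability at least $1-2e^{-D}$ the average of $T$ i.i.d. variables in $[0,R]$ with second moment at most $\sigma^2$ deviates from its mean by at most
$$\sqrt{2\sigma^2D/T}+RD/T.\tag{2}$$

In Sections A.1 and A.2, fix $g\in W\subseteq\Pi$ and $w\ge1$ with $|\pi\Delta g|\le w$ for all $\pi\in W$. Put $\mathcal F=\{\pi\Delta g:\pi\in W\}$ and $\ell=\lceil2\log_2(n+1)\rceil\ge4$. A star set in the pool has at most $n$ items, so we may assume $s<\infty$.

### A.1 Stratifying the Disagreement Region

The star number has two consequences for $\mathcal F$.

First, in a minimal subfamily covering $\bigcup\mathcal F$, each set has a point that belongs to no other. These points form a star set centered at $g$. Hence $|\bigcup\mathcal F|\le sw$.

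Second, suppose the unions of members of $\mathcal F$ shatter a set $S$. Each singleton of $S$ is then the trace on $S$ of a union, and thus of a single member. So $S$ is a star set, and Sauer's lemma shows that there are at most $(n+1)^s$ unions. This bound persists when points are deleted from the ground set.

**Lemma 1.** *Let $I\subseteq[n]$, and let $B$ be a random member of $\{A\setminus I:A\in\mathcal F\}$ with $\Pr(x\in B)\le\theta$ for every $x$. Its entropy in bits satisfies $H(B)\le2+\theta s\ell^2$.*

**Proof.** We may assume $\theta>0$. Let $k=\lceil1/(2\theta)\rceil$, and let $U$ be the union of $B$ with $k-1$ independent copies of $B$. Mutual information with $U$ is superadditive over these $k$ independent sets. By symmetry,
$$k\,\mathsf I(B;U)\le H(U)\le s\log_2(n+1),$$
so $\mathsf I(B;U)\le\theta s\ell$.

Draw $U^1,\dots,U^\ell$ in this way, independently given $B$. Conditional independence gives $\mathsf I(B;U^1,\dots,U^\ell)\le\theta s\ell^2$. Given $B$, a point outside $B$ lies in each $U^i$ with probability at most $(k-1)\theta\le1/2$. Hence $\bigcap_iU^i=B$ except with probability $n2^{-\ell}\le1/n$. Since $B$ takes at most $2^n$ values, Fano's inequality gives $H(B\mid U^1,\dots,U^\ell)\le2$. ∎

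**Lemma 2.** *The set $\bigcup\mathcal F$ can be partitioned, without labels, into at most $\ell$ strata $X_j$ such that $\mathcal F$ has at most $2^{K_j}$ traces on $X_j$, where*
$$8\le K_j\le2d\ell\qquad\text{and}\qquad\sum_j|X_j|K_j\le64\,\ell^3\Lambda(w).$$

**Proof.** *Step 1: Halving the exponent.* Let $\mathcal G$ be the family of distinct sets left after some points have been deleted. Suppose $|\mathcal G|\le2^K$ with $K\ge16$. We delete further points until $|\mathcal G|\le2^{K/2}$.

Put $z=2^{K/(4w)}$ and $Z=\sum_{B\in\mathcal G}z^{|B|}$. Initially $Z\le2^{5K/4}$, and always $Z\ge|\mathcal G|\ge1$. While $|\mathcal G|>2^{K/2}$, the distribution $z^{|B|}/Z$ has all probabilities at most $2^{-K/4}$, so its entropy is at least $K/4$. By Lemma 1, some point has marginal probability
$$\theta\ge\frac{K/4-2}{s\ell^2}\ge\frac{K}{8s\ell^2}.$$
Deleting this point and merging duplicate sets multiplies $Z$ by at most $1-\theta(1-1/z)$. Using $z-1\ge\ln z$, the number of deletions is at most
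$$\frac{(5K/4)\ln2\cdot8s\ell^2}{K(1-1/z)}\le7s\ell^2\Big(1+\frac{6w}K\Big).$$

*Step 2: The strata.* Let $K_1$ be the least power of two that is at least $\max\{8,\log_2|\mathcal F|\}$, and let $K_{j+1}=K_j/2$. While $K_j\ge16$, let $X_j$ consist of the points deleted by Step 1 with $K=K_j$. When $K_j=8$, let $X_j$ be the remainder of $\bigcup\mathcal F$. A trace on $X_j$ is determined by the set left after deleting the earlier strata, so there are at most $2^{K_j}$ traces.

We have $|\mathcal F|\le\min\{2^n,(n+1)^w,(n+1)^d\}$. So either $K_1=8$ or $K_1\le\min\{2n,w\ell,d\ell\}$. It follows that there are at most $\ell$ strata, that $K_j\le2d\ell$, and that
$$\sum_j|X_j|K_j\le7s\ell^2(2w\ell+6w\ell)+8sw\le64sw\ell^3 .$$
The sum is also at most $2d\ell n$. ∎

### A.2 The Subroutines COARSE and FINE

Take the strata of Lemma 2 and put $D_j=2K_j+\ln(4\ell/\delta)$. Then $D_j=\widetilde O(d)$ and $\sum_j|X_j|D_j=\widetilde O(\Lambda(w))$. All sampling is with replacement, and empty regions are skipped.

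**Lemma 3 (COARSE).** *For $\tau>0$, using $\widetilde O(1+\Lambda(w)/\tau)$ labels one can compute estimates such that, with probability at least $1-\delta$, every $S=\pi\setminus\pi'$ with $\pi,\pi'\in W$ satisfies*
$$\big|\widehat N(S)-|S\cap N|\big|\le\frac{|S\cap N|+\tau}{64}.$$

**Proof.** Each such $S$ lies in $\bigcup\mathcal F$, and there are at most $4^{K_j}$ possible sets $S\cap X_j$. Draw $T_j=\lceil33\cdot64\,\ell|X_j|D_j/\tau\rceil$ uniform points of $X_j$, and estimate $m_j=|S\cap N\cap X_j|$ by the rescaled count. Apply (2) with $R=|X_j|$ and $\sigma^2=m_j|X_j|$. By the AM–GM inequality, the error is at most
$$\frac{m_j}{64}+\frac{33|X_j|D_j}{T_j}\le\frac{m_j+\tau/\ell}{64}.$$
Take a union bound over sets and strata, and sum over $j$. ∎

**Lemma 4 (FINE).** *Let $U\subseteq[n]$ satisfy $|A\cap U|\le v$ for all $A\in\mathcal F$. Let $M$ be $N$ or its complement, and suppose $|M\cap U|\le\mu$ for a given $\mu>0$. Using*
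$$\widetilde O\big(1+dv\mu/\xi^2+\Lambda(w)/\xi\big)$$
*labels, one can estimate $|A\cap U\cap M|$ within $\xi$ for all $A\in\mathcal F$, with probability at least $1-\delta$. The label bound holds even if $|M\cap U|>\mu$.*

**Proof.** It suffices to achieve accuracy $\xi'=\xi/\ell$ in each stratum, with failure probability $4\delta'$ where $\delta'=\delta/(4\ell)$. Fix $j$, and write $X=X_j\cap U$, $n_0=|X|$ and $D=D_j$. Let $\mathcal G$ be the family of traces of $\mathcal F$ on $X$, so that $D\ge\ln(|\mathcal G|/\delta')$. Put $\phi=\xi'/\mu$.

*Step 1: Learning where to sample.* Let $T=\lceil n_0D/\xi'\rceil$, and let $p_1$ be uniform on $\mathcal G$. In round $t\le T$, label a uniform point $x_t\in X$ and define
$$q_t(x)=\phi+\Pr_{B\sim p_t}(x\in B),\qquad z_t(B)=\frac{\phi\,\mathbf 1\{x_t\in B\cap M\}}{q_t(x_t)}\in[0,1].$$
Update by $p_{t+1}(B)\propto p_t(B)(1+z_t(B))$.

We have $\sum_Bp_t(B)z_t(B)\le\phi\mathbf 1\{x_t\in M\}$. Comparing the unnormalized weight of $B$ with the total weight gives, for every $B$,
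$$\prod_t(1+z_t(B))\le|\mathcal G|\prod_t(1+\phi\mathbf 1\{x_t\in M\}).$$
The product on the right has mean at most $e^{T\phi\mu/n_0}$. By Markov's inequality, with probability at least $1-\delta'$,
$$\sum_t\ln(1+z_t(B))\le T\phi\mu/n_0+D\quad\text{for all }B.\tag{3}$$

The mean of $z_t(B)$ given the past is
$$\bar z_t(B)=\frac{\phi}{n_0}\sum_{x\in B\cap M}\frac1{q_t(x)}.$$
Since $1/(1+z)\le1-z/2$ on $[0,1]$, the partial products of $e^{\bar z_t(B)/2}/(1+z_t(B))$ form a nonnegative supermartingale starting at $1$. By Markov's inequality and a union bound, with probability at least $1-\delta'$,
$$\tfrac12\sum_t\bar z_t(B)\le\sum_t\ln(1+z_t(B))+D\quad\text{for all }B.\tag{4}$$

Let $q=\frac1T\sum_tq_t$. Combining (3), (4) and the convexity of $1/x$ gives, for all $B$,
$$\sum_{x\in B\cap M}\frac1{q(x)}\le2\mu+\frac{4Dn_0}{\phi T}\le6\mu .$$
Moreover, $Q:=\sum_{x\in X}q(x)\le\phi n_0+v$ holds on every run.

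*Step 2: Estimation.* Draw $T'=\lceil16\mu QD/\xi'^2\rceil$ fresh points from $q/Q$, and average $Q\mathbf 1\{x\in B\cap M\}/q(x)$. This variable has mean $|B\cap M|$, second moment at most $6\mu Q$, and range at most $Q/\phi$. By (2), the error is at most $(\sqrt{3/4}+1/16)\xi'<\xi'$ for all $B$, except with probability $2\delta'$.

The number of labels is
$$T+T'\le2+17n_0D/\xi'+16v\mu D/\xi'^2.$$
Summing over the strata completes the proof. ∎

### A.3 Proof of Theorem 1

Flipping labels and complementing sets preserves $d$ and $s$, so assume $a\le b$. There are at most $\ell+4$ estimation calls. Run each with fresh randomness and failure probability $\delta/(\ell+4)$, and work on the event that all succeed. Fix $\pi^\circ\in\Pi_{a,b}$ and write $\mathrm{err}=FP+FN$, so that $\mathrm{err}(\pi^\circ)\le2b$.

**Step 1: Localization.** We show by induction that $\mathrm{err}(g)\le\rho$. If this holds and $\rho>8b$, then $|\pi^\circ\Delta g|\le2\rho$. For $\pi$ in the ball, Lemma 3 estimates
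$$FP(\pi)-FP(g)=|(\pi\setminus g)\cap N|-|(g\setminus\pi)\cap N|$$
within $(2\rho+2\rho)/64$. By (1), it estimates $\mathrm{err}(\pi)-\mathrm{err}(g)$ within $\rho/8$. The new reference therefore has error at most $2b+\rho/4\le\rho/2$. The loop ends with $\mathrm{err}(g)\le8b$.

**Step 2: Pruning.** The ball $W$ contains $\Pi_{a,b}$, and all its members have error at most $18b$. If $\pi\in\Pi_{a,b}$, then $\widehat N(\pi\setminus\pi')\le a+2a/64$ for every $\pi'\in W$, so $\pi\in V$.

Conversely, if $\pi\in V$, then $m=|(\pi\setminus\pi^\circ)\cap N|$ satisfies $m\le2a+(m+a)/64$, so $m\le3a$. Thus every member of $V$, including the new $g$, has $FP\le4a$ and $FN\le18b$. Any two members differ in at most $20b$ items.

**Step 3: Splitting.** Each batch added to $U_2$ has more than $8a$ items, at most $4a$ of which are negative. At least half of $U_2$ is therefore positive. There are at most $18b$ positives outside $g$, so $|U_2|\le36b$ and the algorithm does not abort.

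**Step 4: Estimation.** Use the family $\{\pi\Delta g:\pi\in V\}$, with $w=20b$ and accuracy $\xi/3$.

- On $U_1$, apply Lemma 4 with $M=N$, $v=20b$ and $\mu=4a$.
- On $U_3$, apply Lemma 4 with $M=[n]\setminus N$, $v=8a$ and $\mu=18b$. Subtract the result from the known number $|\pi\cap U_3|$.
- On $U_2$, apply (2) with $R=36b$ and $\sigma^2=36b\cdot4a$, and take a union bound over $\Pi$. Since $a\ge\xi$, $\widetilde O(dab/\xi^2)$ labels suffice.

We have $FP(\pi)-FP(g)=c_2(\pi)+c_3(\pi)-c_1(\pi)$, so $E_0$ is accurate within $\xi$. By (1), so is $E_1$.

**Step 5: Label count.** Since $\Lambda(w)/w$ is nonincreasing, Steps 1 and 2 cost $\widetilde O(1+\Lambda(b)/a)$ labels. Step 4 costs $\widetilde O(dab/\xi^2+\Lambda(b)/\xi)$. Because of the abort rules, these bounds hold on every run. ∎

## B Proof of Theorem 2

For a class of events of VC dimension at most $d$, a sample of size $O((d+\log(1/\delta))/\zeta^2)$ estimates all their probabilities within $\zeta$, with probability at least $1-\delta$ [22]. After dividing $\delta$ by a constant, we may therefore assume that $FP/n$ and $FN/n$ are within $\zeta$ of $R_0$ and $R_1$ throughout $\mathcal H$, and that all later estimates succeed.

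Choose $h^*$ with $R_0(h^*)\le\alpha$ and $R_1(h^*)\le\mathrm{OPT}+\zeta$. Its restriction $\pi^*$ satisfies $FP(\pi^*)\le a$ and $FN(\pi^*)\le n(\mathrm{OPT}+2\zeta)\le b$, so $\pi^*\in V$. Since $s\ge d$, Algorithm 1 costs
$$\widetilde O\Big(\frac{d(\alpha+\zeta)(\beta+2\zeta)}{\zeta^2}+\frac{\min\{s(\alpha+\beta+3\zeta),d\}}{\zeta}\Big)=\widetilde O\big((\epsilon/\zeta)^2\Psi\big).$$

**Part (a).** We have $FP(g)\le18a$. By (2) with $R=n$ and $\sigma^2=18an$, computing $L$ costs $\widetilde O((\alpha+\epsilon_0)/\epsilon_0^2)$ labels. The estimate $L+E_0$ is within $\xi+\xi_0$ of $FP$ on $V$, so $\pi^*$ is eligible. The output $\hat\pi$ thus satisfies
$$FP(\hat\pi)\le a+2\xi+2\xi_0,\qquad FN(\hat\pi)\le FN(\pi^*)+2\xi.$$
Hence $R_0(\hat\pi)\le\alpha+4\zeta+\epsilon_0/3\le\alpha+\epsilon_0$ and $R_1(\hat\pi)\le\mathrm{OPT}+5\zeta\le\mathrm{OPT}+\epsilon_1$.

**Part (b).** Error counts are nonnegative, so
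$$E_0(\pi^*)\le\min_VE_0+a+2\xi,\qquad E_1(\pi^*)\le\min_VE_1+b+2\xi .$$
Thus $\pi^*$ is eligible in both minimizations. Comparing with it gives
$$FP(\pi_1)\le2a+4\xi,\qquad FN(\pi_1)\le FN(\pi^*)+2\xi,$$
$$FP(\pi_2)\le a+2\xi,\qquad FN(\pi_2)\le FN(\pi^*)+b+4\xi .$$
The mixture $f$ therefore satisfies
$$R_0(f)\le\alpha+u\alpha+7\zeta,\qquad R_1(f)\le\mathrm{OPT}+(1-u)\beta+9\zeta .$$
The claim follows because $u\alpha=\epsilon_0/\kappa$, $(1-u)\beta=\epsilon_1/\kappa$ and $9\zeta=(1-1/\kappa)\epsilon$.

**Part (c).** Run (a) with tolerance $\epsilon/4$ for $\beta=\epsilon,2\epsilon,4\epsilon,\dots$, capped at $1$, dividing $\delta$ among the runs. Test each output on $\widetilde O((\alpha+\epsilon)/\epsilon^2)$ fresh labeled examples. Accept it if its empirical errors are at most $\alpha+\epsilon/2$ and $3\beta/4$ respectively. At $\beta=1$ the promise holds, and we accept without testing.

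By Chernoff bounds, with the required probability the test accepts whenever $R_0\le\alpha+\epsilon/4$ and $R_1\le\beta/2$, and rejects whenever $R_0>\alpha+\epsilon$ or $R_1>\beta$. If $\mathrm{OPT}\le\beta$, an accepted output is correct by (a). If $\mathrm{OPT}>\beta$, it is correct because it passed the test. Acceptance occurs once $\beta\ge2(\mathrm{OPT}+\epsilon)$. So there are $O(\log(2/\epsilon))$ runs, all with $\beta\le4(\mathrm{OPT}+\epsilon)$, which gives the label bound. ∎

## C Proof of Theorem 3

The *negative mass* of a point $x$ is $P(X=x,Y=0)$, and its *positive mass* is $P(X=x,Y=1)$. We use the bound
$$\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.$$

A class contains a *$(k,m)$-grid* if there are distinct points $x_+$ and $x_{ij}$, for $i\le k$ and $j\le m$, with the following property. For every $J\in[m]^k$, some member $h_J$ omits the points $x_{iJ_i}$ and contains all the other grid points. We call the omitted points *special* and the other $x_{ij}$ *ordinary*. The next lemma follows the change-of-measure argument of [2].

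**Lemma 5.** *Let $m\ge2$ and let $J$ be uniform. Suppose a query returns $0$ with probability $p$ at ordinary points and $p'$ at special points, and nothing else depends on $J$. Suppose that $\lambda\ge\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))$, or that $p=0$ and $\lambda\ge p'$. If an algorithm with at most $T$ queries recovers at least $4/5$ of the coordinates of $J$ with probability at least $9/10$, then $T\ge km/(700\lambda)$.*

**Proof.** Let $B=20T/k$. At most $k/20$ rows receive more than $B$ queries. Fix a row $i$, and halt the algorithm without an answer if it would exceed $B$ queries there.

Let $P_j$ be the law of this truncated run given $J_i=j$, and let $P_0$ be its law when all of row $i$ is ordinary. Let $n_j$ be the expected number of queries to $x_{ij}$ under $P_0$, so that $\sum_jn_j\le B$.

We claim that $\mathrm{TV}(P_0,P_j)\le\sqrt{\lambda n_j}$. In the first case this follows from the chain rule and Pinsker's inequality. In the second, couple the runs until $x_{ij}$ first returns $0$, which gives $\mathrm{TV}\le\min\{1,p'n_j\}$.

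By Cauchy–Schwarz, the truncated run finds $J_i$ with probability at most $1/m+\sqrt{\lambda B/m}$. Averaging over rows gives
$$0.72\le0.05+0.5+\sqrt{20\lambda T/(km)},$$
and the lemma follows. ∎

For (a) and (b) we use only a weaker requirement than Problem 1: if some $h$ has $R_0(h)\le\alpha$ and $R_1(h)\le\beta$, the output must have $R_0\le\alpha+\epsilon_0$ and $R_1\le\beta+\epsilon_1$. This requirement is symmetric under flipping labels and complementing the class, so assume $\alpha\le\beta$. Matched tolerances then satisfy
$$\epsilon_0=\epsilon,\qquad\kappa\le2\epsilon/\alpha,\qquad\epsilon_1\le\epsilon+\beta/40 .$$
From the output $f$, we guess $J_i$ to be a point of row $i$ where $f$ is smallest.

**Part (a).** A shattered set contains a $(k,2)$-grid with $k=\lfloor(d-1)/2\rfloor$. Here $\kappa\le1/20$. Let $t=20\kappa\alpha\le\alpha$, and assign masses as follows.

| | negative mass | positive mass |
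|---|---|---|
| ordinary point | $\alpha/k$ | $(\beta+t)/k$ |
| special point | $(\alpha+t)/k$ | $\beta/k$ |

Put the remaining mass on $x_+$ with label $1$. The distribution of $X$ does not depend on $J$, and $h_J$ has errors exactly $(\alpha,\beta)$.

Let $f_o$ and $f_s$ be the averages of $f$ over ordinary and special points, and put $S=f_o+f_s-1$. Then
$$R_0(f)-\alpha\ge\alpha S+tf_s,\qquad R_1(f)-\beta\ge-\beta S+t(1-f_o).\tag{5}$$
Suppose $f$ is successful. Dividing the inequalities by $\alpha$ and $\beta$ and adding gives $tf_s/\alpha\le\kappa$, so $f_s\le1/20$. The second inequality also gives $-S\le\kappa\le1/20$. Hence
$$(1-f_o)+f_s=2f_s-S\le3/20.$$
Each wrongly guessed row contributes at least $1/k$ to the left side, so at least $4/5$ of the guesses are right. Lemma 5 with $\lambda=t^2/(\alpha\beta)$ and $t\le40\epsilon$ gives $T=\Omega(k\alpha\beta/\epsilon^2)$.

**Part (b).** Let $t=80\epsilon$ and
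$$m=\min\Big\{1+\lfloor s/d\rfloor,\ \Big\lfloor\frac1{2(\beta+t)}\Big\rfloor\Big\}\ge2.$$
Take the class $\{h_J\}$ on a $(d,m)$-grid. No shattered set contains two points of a row, no star set contains a whole row, and neither contains $x_+$. So the VC dimension is at most $d$, and the star number is at most $d(m-1)\le s$.

If $\epsilon\le\alpha/40$, the proof of (a) with $k=d$ gives the first term of $\Psi$. If $\epsilon>\alpha/40$, that term is at most $40$ times the second. If $\epsilon\le\alpha\beta$, then $\epsilon\le\alpha/40$ and the second term is at most the first. It remains to prove the second term when $\alpha\beta<\epsilon$.

Give each ordinary point positive mass $(\beta+t)/d$ and no negative mass. Give each special point positive mass $\beta/d$ and negative mass $t/d$. The remaining mass, at least $1/2$, goes to $x_+$, and $\alpha$ of it is negative. Again the distribution of $X$ does not depend on $J$, and $h_J$ has errors $(\alpha,\beta)$.

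Let $y=1-f(x_+)$, let $f_s$ be as before, and let $z=\frac1d\sum_{x\text{ ordinary}}(1-f(x))$. Success implies
$$tf_s\le\epsilon+\alpha y,\qquad 0.45\,y+\beta(1-f_s)+(\beta+t)z\le\beta+\epsilon_1 .$$
The second inequality gives $\alpha y\le\alpha(\beta+\epsilon_1)/0.45\le3\epsilon$. The first then gives $f_s\le1/20$, and hence
$$z\le\frac{\beta/20+\epsilon_1}{\beta+t}\le\frac3{40}.$$
Each wrongly guessed row contributes at least $1/d$ to $f_s+z\le1/8$. Lemma 5 with $p=0$ and $\lambda=t/(\beta+t)$ yields
$$T\ge\frac{dm(\beta+t)}{700\,t}=\Omega\Big(\frac{\min\{s(\alpha+\beta+\epsilon),d\}}{\epsilon}\Big).$$

**Part (c).** We no longer assume $\alpha\le\beta$. Take two members of $\mathcal H$ that both contain a point $x_+$ and differ at a point $x$. For $0<t\le\alpha$, give $x$ negative mass $t$ and positive mass $\beta$, and put the remaining mass on $x_+$. The negative mass of $x_+$ is $\alpha-t$ under $P_A$ and $\alpha$ under $P_B$. Then $\mathrm{OPT}=0$ under $P_A$, and $\mathrm{OPT}\le\beta$ under $P_B$.

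Let $y=1-f(x_+)$ and $z=1-f(x)$. Success under $P_A$ forces $\beta z+y/2\le\epsilon_1$. Under $P_B$, such an $f$ has
$$R_0(f)-\alpha=t-tz-\alpha y\ge t-\epsilon_1\max\{t/\beta,2\alpha\}.\tag{6}$$
For $t=\alpha$, the right side equals $\alpha(1-\epsilon_1/\beta)$, which exceeds $\epsilon_0$ because $\kappa<1$. If $\alpha\epsilon_1\le\epsilon_0$ and $t=4\epsilon_0/(1-\kappa)\le\alpha$, the right side is at least $\min\{t(1-\kappa),\,t-2\epsilon_0\}>\epsilon_0$.

In either case no output succeeds under both distributions. The laws of the two runs must therefore be at total variation distance at least $0.8$. Each query contributes divergence at most
$$\frac{t^2}{\alpha(1-\alpha-\beta-t)}\le\frac{2t^2}{\alpha},$$
so Pinsker's inequality gives $T\ge0.64\,\alpha/t^2$. The two claims follow by taking $t=\alpha$ and $t=\min\{\alpha,4\epsilon_0/(1-\kappa)\}$. ∎

## D Proof of Theorem 4

**Step 1: Upper bound.** Let $\zeta=c\epsilon$ for a small constant $c$. Draw a pool as in Appendix B, so that all groupwise error masses and the four probabilities $P(G=i,Y=y)$ are within $\zeta$ of their empirical values. Run Algorithm 1 on each group with $a=b=n(\nu+2\zeta)$ and $\xi=n\zeta$. Estimate both error counts of each reference set within $\xi$, using $\widetilde O(\nu/\epsilon^2)$ uniform labels. By (1), this also gives the numbers of positives and negatives in each group within $2\xi$.

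Consider the hypotheses whose restrictions lie in both returned families. They include one with gap at most $\eta$ and error at most $\nu^*+\zeta$. The four probabilities are at least $1/10$, so we know the error and gap of each such hypothesis within $O(\zeta)$. Return the one with least estimated error among those with estimated gap at most $\eta+\epsilon/2$. For small enough $c$ it solves Problem 2, and Theorem 1 gives the label bound.

**Step 2: The term $d\nu^2/\epsilon^2$.** Use the class $\{h_J\}$ on a $(d,2)$-grid, with the masses from the proof of Theorem 3(a), $\alpha=\beta=\nu/2$ and $t=10\epsilon$. Split the remaining mass equally between $x_+$, with label $1$, and a point with label $0$ that lies in no hypothesis. Let the group be an independent fair coin that the hypotheses ignore, so all of them have gap zero.

Average the output $f$ over the coin. Adding the inequalities (5) shows that error at most $\nu+\epsilon$ forces $(1-f_o)+f_s\le1/10$. Lemma 5 gives $T=\Omega(d\nu^2/\epsilon^2)$.

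**Step 3: The term $\nu/\epsilon^2$.** Group 1 has a point $x_1$ of mass $1/4$ with label $1$, and a point $x_2$ of mass $1/4$ with unknown positive mass $\theta\in\{\nu/4,\ \nu/4+2\epsilon\}$. Group 2 is fixed and has deterministic labels, with mass $1/4$ on each label. For each of the two values of $\theta$, it contains a positive point of mass $\theta/(1+4\theta)$.

Let $h_\theta$ contain $x_1$, omit $x_2$, and err in group 2 only on the point corresponding to $\theta$. Under parameter $\theta$, this hypothesis has gap zero and error at most $2\theta\le\nu$. The class consists of the two hypotheses $h_\theta$.

Any $f$ with error at most $\nu+\epsilon\le1/20$ has $f(x_1)\ge4/5$ and $f(x_2)\le1/4$. Its miss rate in group 1 is
$$1-f(x_1)+\big(f(x_1)-f(x_2)\big)\frac{4\theta}{1+4\theta},$$
which changes by more than $2\epsilon$ between the two values of $\theta$. Its miss rate in group 2 does not change, so no output succeeds for both values. Each query has divergence $O(\epsilon^2/\nu)$, and Pinsker's inequality gives $T=\Omega(\nu/\epsilon^2)$. Taking the harder of the classes in Steps 2 and 3 proves the lower bound. ∎
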